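# Uniformity Testing under Strong Mixing: A Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether a distribution on $K$ symbols is uniform takes $\Theta(\sqrt K)$ independent samples. We determine how many are needed when the data form one strongly mixing sequence with coefficients $\alpha(m)=O(m^{-\gamma})$. For every $\gamma>0$ and every fixed separation in total variation, the sample complexity is
$$\Theta\big(K^{\kappa(\gamma)}\big),\qquad \kappa(\gamma)=\max\Big\{\frac12,\ \frac{2\gamma+1}{\gamma^2+3\gamma+1}\Big\},$$
with no logarithmic gap. The square-root law therefore holds if and only if $\gamma$ is at least the golden ratio $(1+\sqrt5)/2$. In particular, summable coefficients preserve the sample complexity of learning a distribution, but not that of testing it. The same exponent gives the worst-case time of the first repeated symbol and determines the worst-case distance of the closest pair. The upper bounds do not assume stationarity, and the lower bounds use strictly stationary sequences.

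## 1 Introduction

Distribution testing asks which properties of a distribution can be verified with fewer samples than it takes to learn it [5, 4]. Its basic problem is uniformity testing. Learning a distribution on $K$ symbols takes $\Theta(K)$ independent samples, whereas $\Theta(\sqrt K)$ samples decide whether it is uniform or far from uniform [11, 13]. Goodness-of-fit testing against any known distribution reduces to this problem [10].

The saving comes from the birthday paradox. Symbols begin to repeat after about $\sqrt K$ draws, and they repeat least often under the uniform distribution. A test of this size bases its decision on a bounded number of coincidences. A very weak dependence might suppress or create that many.

Data produced by a simulator, a sampler or a sensor usually arrive as one dependent trajectory, and strong mixing is the standard nonparametric model for them. For estimation, the answer is classical: if the mixing coefficients are summable, the empirical distribution converges at the independent-sample rate [14]. For testing, to our knowledge, the corresponding question has been open:

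> *How fast must a sequence mix for $O(\sqrt K)$ observations to test its marginal, and how many are needed when it mixes more slowly?*

Existing tools leave a polynomial gap. Suppose that $\alpha(m)\lesssim m^{-\gamma}$ and keep every $L$th observation. Bradley's coupling [2] makes each retained observation independent of the earlier ones with error $O(\sqrt K L^{-\gamma})$. Producing $\sqrt K$ independent samples in this way takes $K^{1/2+1/\gamma}$ observations. This is never $O(\sqrt K)$, and it is not sublinear unless $\gamma>2$. We know of no earlier lower bound beyond the independent-sample one.

**Our contributions.**

1. We give a test that uses $O(K^{\kappa(\gamma)})$ observations. It is *sublinear for every* $\gamma>0$, and it uses $O(\sqrt K)$ observations once $\gamma\ge\varphi:=(1+\sqrt5)/2$.
2. We construct stationary mixing sequences with uniform marginal that, with high probability, *repeat no symbol* for $\Omega(K^{\kappa(\gamma)})$ steps.
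3. We deduce the *exact order* of the sample complexity. For example, it is $K^{3/5}$ when $\gamma=1$ and $K^{16/31}$ when $\gamma=3/2$.
4. We obtain the same exponent for identity testing and for the closest-pair problem.

### 1.1 Related work

**Distribution testing beyond i.i.d. samples.** Collision counts were introduced as a test by Goldreich and Ron [11], and Paninski [13] obtained optimal bounds with a coincidence statistic. Our test uses statistics of both kinds. Garg, Pabbaraju, Shiragur and Valiant [9] keep independence but drop identical distribution, and they propose examining the robustness of sublinear testing in other directions. Tests for the transition matrix of a Markov chain [6, 17] address a different hypothesis and need at least linearly many observations. Duchemin, De Castro and Lacour [8] give non-asymptotic power guarantees for testing the stationary density of a uniformly ergodic chain. Shen, Han and Witten [16] prove concentration for dependent V-statistics with smooth kernels.

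**Coincidences under dependence.** Kim, Montenegro, Peres and Tetali [12] prove a birthday bound for Markov chains. Barros, Liao and Rousseau [1] find the length of the longest common substring of two independent trajectories under exponential $\alpha$-mixing. Shaabanian [15] treats related problems under $\phi$- and $\psi$-mixing, and notes that the argument does not carry over to $\alpha$-mixing because it pays one mixing error per word. We avoid a loss of this kind with the dimension-free covariance inequality of Dehling and Philipp [7]. Our lower bound uses the tensorization of maximal correlation [18], averaged over a random environment.

## 2 Setup

Let $X_1,X_2,\dots$ take values in $[K]=\{1,\dots,K\}$ and have a common marginal $p$. Write $\Delta(p)$ for the total variation distance from $p$ to the uniform distribution.

**Strong mixing.** For $m\ge1$, let
$$\alpha(m)=\sup_k\ \sup\big\{|\mathrm P(F\cap F')-\mathrm P(F)\mathrm P(F')| : F\in\sigma(X_i:i\le k),\ F'\in\sigma(X_i:i\ge k+m)\big\}.$$
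Fix $\gamma,a_0>0$. Let $\mathcal M_K$ be the class of sequences on $[K]$ that have a common marginal and satisfy
$$\alpha(m)\le a_0m^{-\gamma}\qquad\text{for all }m\ge1. \tag{1}$$
We write $\kappa=\kappa(\gamma)$. Note that $\kappa<1$, and that $\kappa=1/2$ exactly when $\gamma^2\ge\gamma+1$, that is, when $\gamma\ge\varphi$.

**Sample complexity.** Fix $\varepsilon\in(0,1)$. A possibly randomized test based on $X_1,\dots,X_n$ has *error at most $\delta$* if, for every sequence in $\mathcal M_K$, it accepts with probability at least $1-\delta$ when $\Delta(p)=0$, and rejects with probability at least $1-\delta$ when $\Delta(p)\ge\varepsilon$. Let $n^*(K)$ be the least $n$ for which some test has error at most $1/3$.

**Symbol sets.** For a set $I$ of times, let $S(I)=\{X_i:i\in I\}$. The number of repeats within $I$ is $D(I)=|I|-|S(I)|$.

## 3 Main results

### 3.1 Non-asymptotic upper bound

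Let $N$ be a power of two, and consider the integer windows $A=(0,N]$ and $B=(2N,3N]$. For $y\ge1$, define
$$Y=\min\Big\{\frac{K}{N^2}\,|S(A)\cap S(B)|,\ y\Big\}+\frac{2\,(D(A)+D(B))}{N}.$$
The first term counts the symbols shared by two distant windows. The second detects distributions that put substantial mass on heavy symbols.

**Theorem 1 (Separation of means).** *Suppose that $\alpha(m)\le am^{-\gamma}$ for all $m$, where $a\le1$, and that $N\ge K^\kappa$. There is a constant $C$, depending only on $\gamma$, such that for every $p$,*
$$\mathrm EY\ge1+\Delta(p)^2-Ca-Cy^{-\gamma/(1+\gamma)}.$$
*If $p$ is uniform, then $\mathrm EY\le1+Ca+CN/K$.*

The main difficulty is the cap $y$. The uncapped count has the right mean under much weaker conditions, but that mean could come entirely from rare bursts of coincidences. We show that this cannot happen when $N\ge K^\kappa$. Since $Y$ is bounded, averaging it over a constant number of windows gives a test.

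**Theorem 2 (Upper bound).** *Let $\varepsilon,\delta\in(0,1)$. There are $C_1$ and $K_0$, depending only on $(\gamma,a_0,\varepsilon,\delta)$, such that the following hold for $K\ge K_0$ and $n\ge C_1K^\kappa$.*

1. *There is a test based on $X_1,\dots,X_n$ with error at most $\delta$.*
2. *For every sequence in $\mathcal M_K$, some symbol occurs twice among $X_1,\dots,X_n$ with probability at least $1-\delta$.*

### 3.2 Matching lower bound

**Theorem 3 (Stationary sequences without repeats).** *Let $\delta\in(0,1)$. There are $c>0$ and $K_0$, depending only on $(\gamma,a_0,\delta)$, with the following property. For every $K\ge K_0$, the class $\mathcal M_K$ contains a strictly stationary sequence whose law is invariant under permutations of $[K]$, and whose first $\lfloor cK^\kappa\rfloor$ terms are distinct with probability at least $1-\delta$.*

The construction explains the exponent. Within $N$ steps, a fraction of about $\theta=N/K$ of the observations ought to be repeats. Forbidding them outright creates dependence of order $\theta$ at lag $N$. We instead divide time into blocks of length about $\ell=N/M$ and move all of these repeats into rare *linked* pairs of blocks, about one pair among $M^2$. A stretch much shorter than $N$ then usually contains no repeat.

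The links cancel the first-order dependence at lags well beyond $\ell$. What remains is dependence of order $\theta$ up to lag $\ell$, and of order $\theta^2M$ up to lag $N$. Condition (1) thus requires
$$\theta\lesssim\ell^{-\gamma},\qquad \theta^2N/\ell\lesssim N^{-\gamma}.$$
The best choice of $\ell$ allows $\theta\asymp N^{-\gamma(\gamma+1)/(2\gamma+1)}$. This is of larger order than the birthday level $1/N$ exactly when $\gamma^2<\gamma+1$.

**Theorem 4 (Exact order).** *For every $\gamma,a_0>0$ and $\varepsilon\in(0,1)$, there are $0<c_1\le C_1<\infty$ such that, for all sufficiently large $K$,*
$$c_1K^{\kappa(\gamma)}\le n^*(K)\le C_1K^{\kappa(\gamma)}.$$
*The same holds if $\mathcal M_K$ is restricted to strictly stationary sequences. In particular, $n^*(K)=O(\sqrt K)$ if and only if $\gamma\ge\varphi$.*

### 3.3 Identity testing and closest pairs

**Corollary 5.** *Fix $\gamma,a_0>0$ and $\varepsilon,\delta\in(0,1)$.*

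1. *Over $\mathcal M_K$, testing $p=p_0$ against $d_{\rm TV}(p,p_0)\ge\varepsilon$ has sample complexity $\Theta(K^\kappa)$ in the worst case over the known distribution $p_0$.*
2. *Fix $d$, and let $n$ be sufficiently large. Every identically distributed sequence in $[0,1]^d$ that satisfies (1) has $\min_{i<j\le n}\|X_i-X_j\|\le C_2n^{-1/(\kappa d)}$ with probability at least $1-\delta$. Conversely, some stationary sequence satisfying (1), which may depend on $n$ and has marginal density at most $2^d$, has $\min_{i<j\le n}\|X_i-X_j\|\ge c_2n^{-1/(\kappa d)}$ with probability at least $1-\delta$.*

Thus the closest-pair scale $n^{-2/d}$ of independent samples is guaranteed precisely when $\gamma\ge\varphi$.

## 4 Discussions and limitations

**Learning versus testing.** For $\gamma>1$, Lemma 1 below, applied to basis vectors, shows that the empirical distribution satisfies $\mathrm E\|\hat p-p\|_2^2=O(1/n)$; compare [14, Chapter 1]. Hence $O(K)$ observations learn $p$, as under independence. For $1<\gamma<\varphi$, dependence leaves the exponent of learning unchanged and strictly increases that of testing.

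**Other mixing conditions.** This separation is specific to $\alpha$-mixing. Suppose that the $\beta$-mixing coefficients satisfy (1) with $\gamma>1$. Making the two windows independent changes $\mathrm EY$ by at most $(y+4)\beta(N)$. For independent windows, Lemma 2 below with $\ell=N$ already controls the cap when $N\ge\sqrt K$. The same test then needs only $O(\sqrt K)$ observations.

**Dependence on the separation.** We treat $\varepsilon$ as fixed. The constant in Theorem 2 is polynomial in $1/\varepsilon$, and we do not claim that this polynomial is optimal. The test also uses $\gamma$ and $a_0$. The joint dependence on $K$ and $\varepsilon$, and the corresponding threshold for two-sample testing, are not determined here.

## A Proofs

Throughout, $C$ depends only on $\gamma$ and may change from line to line. Intervals are intervals of integers. We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ for the operator norm. Attaching an independent i.i.d. sequence to a process does not increase its mixing coefficients [3, Theorem 5.1].

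The upper bounds rest on the following inequality, whose short proof we include.

**Lemma 1 (Dehling and Philipp [7]).** *Let $U,V$ be finitely valued random vectors in a Euclidean space, with $\|U\|\le r$. Let $\alpha$ be the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$. Then*
$$\big|\mathrm E\langle U,V\rangle-\langle \mathrm EU,\mathrm EV\rangle\big|\le10\,r\,\min\Big\{\alpha\max\|V\|,\ \sqrt{\alpha\,\mathrm E\|V\|^2}\Big\}.$$

*Proof.* The bilinear form with entries $\mathrm P(U=u,V=v)-\mathrm P(U=u)\mathrm P(V=v)$ is at most $4\alpha$ on sign vectors. Grothendieck's inequality, whose constant is less than $2$, gives the bound $8\alpha r\max\|V\|$. Splitting $V$ according to whether $\|V\|\le h$ then gives the bound $8\alpha rh+2r\,\mathrm E\|V\|^2/h$. Take $h=(\mathrm E\|V\|^2/\alpha)^{1/2}$. ∎

### A.1 Proof of Theorem 1

Put
$$\tau=\frac{N^2}K,\qquad \sigma=\frac{1+\gamma-\gamma^2}{2\gamma+1}.$$
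The hypothesis $N\ge K^\kappa$ says that
$$\tau\ge\max\{1,N^\sigma\}. \tag{2}$$
Note that $\sigma>1-\gamma$.

Let $b=2/K$ and $w_x=\min\{1,b/p_x\}$, so that $w_xp_x\le b$. For a set $I$ of times, define $z_I\in\mathbb R^K$ by $z_I(x)=\sqrt{w_x}\,\mathbf 1\{x\in S(I)\}$. Then
$$\|z_I\|^2\le|I|,\qquad \mathrm Ez_I(x)\le|I|\sqrt{w_x}\,p_x.$$
We study the weighted count
$$T=\langle z_A,z_B\rangle\le|S(A)\cap S(B)|.$$
By Lemma 1 and (2),
$$\big|\mathrm ET-\langle \mathrm Ez_A,\mathrm Ez_B\rangle\big|\le10aN^{1-\gamma}\le10a\tau. \tag{3}$$
In particular, $\mathrm ET\le12\tau$.

**Lemma 2.** *Let $I$ be an interval of length $\ell\le N$, and let $H_I=\mathrm E[z_Iz_I^\top]$. Then $\|H_I\|^2\le C\tau^2\ell^2/N^2$. For $\gamma>1$, this requires only $\tau\ge1$.*

*Proof.* Write $H=H_I$ and $\psi(x)=\sqrt{w_x}\,H(x,\cdot)$. All entries are nonnegative, so
$$\|H\|^2=\mathrm E[z_I^\top Hz_I]\le\sum_{i\in I}\mathrm E\langle\psi(X_i),z_I\rangle.$$
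Fix $i$. Cover $I$ by $\{i\}$ and the sets $J=I\cap(i\pm[g,2g))$, where $g<\ell$ runs over the powers of two. Coordinatewise, $z_I$ is at most the sum of the corresponding vectors.

The set $\{i\}$ contributes $\sum_xp_xw_xH(x,x)\le b\ell$. For a set $J$ at scale $g$,
$$\langle \mathrm E\psi(X_i),\mathrm Ez_J\rangle\le g\,\mathrm E\Big(\sum_{x\in S(I)}w_xp_x\Big)^2\le g\ell^2b^2.$$
Moreover, $\mathrm E\|\psi(X_i)\|^2\le b\|H\|^2$. By Lemma 1, the covariance term for $J$ is therefore at most $10\sqrt{g\alpha(g)b}\,\|H\|$.

Let $\Lambda=\sum_g g^{(1-\gamma)/2}\ge1$, the sum being over all powers of two $g\le N$. Summing over $J$ and $i$ gives
$$\|H\|^2\le C\big(b\ell^2+b^2\ell^4+\ell\sqrt b\,\Lambda\|H\|\big),$$
and hence $\|H\|^2\le C(b^2\ell^4+b\ell^2\Lambda^2)$. If $\gamma>1$, then $\Lambda^2\le C$. If $\gamma\le1$, then $\Lambda^2\le CN^{1-\gamma}\log^2(2N)\le CN^\sigma$. In both cases $\Lambda^2\le C\tau$. The claim follows from $b=2\tau/N^2$ and $\ell\le N$. ∎

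The next lemma rules out rare bursts.

**Lemma 3.** *For every $y\ge1$, we have $\mathrm E[T\mathbf 1\{T>y\tau\}]\le C\tau y^{-\gamma/(1+\gamma)}$.*

*Proof.* **Step 1: locating the coincidences.** For $I\subset A$, let $u_I(x)=\sqrt{w_x}$ if the *last* occurrence of $x$ in $A$ lies in $I$, and let $u_I(x)=0$ otherwise. For $J\subset B$, define $v_J$ in the same way from the *first* occurrence in $B$. Then $u_I\le z_I$ and $v_J\le z_J$. The formula
$$\mu(I\times J)=\langle u_I,v_J\rangle$$
defines a random measure on $A\times B$ of total mass $T$. The value $\mu(I\times J)$ depends only on the observations from time $\min I$ to time $\max J$.

For a power of two $g\le N$, divide $A$ into consecutive intervals $I_k$ of length $g$, and $B$ into consecutive intervals $J_l$ of length $g$. Put $\mu^g_{k,l}=\mu(I_k\times J_l)$, and let it be zero for indices out of range. Call two points of $A\times B$ *$g$-close* if their indices differ by at most one in each coordinate.

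Fix a power of two $\ell\le N$. Every pair of points is $N$-close. A pair that is not $\ell$-close is therefore $2g$-close but not $g$-close for some $\ell\le g<N$. At that scale its indices differ by at most three in both coordinates, and by at least two in one of them. It follows that
$$T^2\le9\sum_{k,l}(\mu^\ell_{k,l})^2+2\sum_{\ell\le g<N}\ \sum_{d\in\{2,3\}}\ \sum_{|e|\le3}\ \sum_{k,l}\mu^g_{k,l}\big(\mu^g_{k+d,l+e}+\mu^g_{k+e,l-d}\big). \tag{4}$$

**Step 2: close pairs.** At scale $\ell$, let $U=\sum_ku_{I_k}u_{I_k}^\top$ and $V=\sum_lv_{J_l}v_{J_l}^\top$, so that $\sum_{k,l}(\mu^\ell_{k,l})^2=\langle U,V\rangle$. The vectors $u_{I_k}$ have disjoint supports, so $\|U\|^2=\sum_k\|u_{I_k}\|^4\le N\ell$. Likewise $\|V\|^2\le N\ell$. Entrywise comparison and Lemma 2 give
$$\langle \mathrm EU,\mathrm EV\rangle\le\sum_{k,l}\langle H_{I_k},H_{J_l}\rangle\le C\tau^2.$$
Since $U$ depends only on the window $A$ and $V$ only on $B$, Lemma 1 yields
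$$\mathrm E\sum_{k,l}(\mu^\ell_{k,l})^2\le C\big(\tau^2+N^{1-\gamma}\ell\big). \tag{5}$$

**Step 3: separated pairs.** Let $h=y\tau$, and fix $g,d,e$. Define
$$V_k=\mathbf 1\{\mu(I_{k+d}\times B)\le h\}\sum_l\mu^g_{k+d,l+e}\,v_{J_l}.$$
By nonnegativity,
$$\mathbf 1\{T\le h\}\sum_l\mu^g_{k,l}\,\mu^g_{k+d,l+e}\le\langle z_{I_k},V_k\rangle.$$
The vector $V_k$ has norm at most $h\sqrt g$. It depends only on the observations from $I_{k+d}$ onward, which come more than $g$ steps after $I_k$. Also, $\langle \mathrm Ez_{I_k},v_{J_l}\rangle\le g^2b$ for every realization of $v_{J_l}$. Hence Lemma 1 gives
$$\mathrm E\langle z_{I_k},V_k\rangle\le g^2b\,\mathrm E\mu(I_{k+d}\times B)+10\alpha(g)gh.$$
The sum over $k$ is at most $g^2b\,\mathrm ET+10Nhg^{-\gamma}$.

The terms $\mu^g_{k,l}\mu^g_{k+e,l-d}$ obey the same bound. For these, pair $z_{J_l}$ with
$$\mathbf 1\{\mu(A\times J_{l-d})\le h\}\sum_k\mu^g_{k+e,l-d}\,u_{I_k},$$
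which depends only on the observations up to the end of $J_{l-d}$.

**Step 4: choice of scale.** Sum over $g$ and use (4), (5) and $\mathrm ET\le12\tau$. This gives
$$\mathrm E[T^2\mathbf 1\{T\le y\tau\}]\le C\big(\tau^2+N^{1-\gamma}\ell+y\tau N\ell^{-\gamma}\mathbf 1\{\ell<N\}\big).$$
Let $\ell_0=N^{(\gamma+1)/(2\gamma+1)}$. By (2),
$$N^{1-\gamma}\ell_0=N^{2\sigma}\le\tau^2,\qquad N\ell_0^{-\gamma}=N^\sigma\le\tau.$$
Take $\ell$ to be the least power of two that is at least $\min\{N,\ell_0y^{1/(1+\gamma)}\}$. Then
$$\mathrm E[T^2\mathbf 1\{T\le y\tau\}]\le C\tau^2y^{1/(1+\gamma)}.$$
Applying this with $2^{j+1}y$ in place of $y$ gives
$$\mathrm E\big[T\mathbf 1\{2^jy\tau<T\le2^{j+1}y\tau\}\big]\le C\tau(2^jy)^{-\gamma/(1+\gamma)}.$$
Summing over $j\ge0$ proves the lemma. ∎

**The lower bound on $\mathrm EY$.** The numbers $Np_x-\mathrm P(x\in S(A))$ are nonnegative and sum to $\mathrm ED(A)$, and likewise for $B$. Since $w_xp_x\le b$,
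$$\langle \mathrm Ez_A,\mathrm Ez_B\rangle\ge N^2\sum_xw_xp_x^2-Nb\,\big(\mathrm ED(A)+\mathrm ED(B)\big).$$
After division by $\tau$, the subtracted term equals the mean of the second term of $Y$. Thus (3) and Lemma 3 give
$$\mathrm EY\ge K\sum_xw_xp_x^2-10a-Cy^{-\gamma/(1+\gamma)}.$$
Put $\xi_x=Kp_x$. For every $\xi\ge0$ we have $\xi\min\{\xi,2\}\ge2\xi-1+(1-\xi)_+^2$. The average of $\xi_x$ over $x$ is $1$, and the average of $(1-\xi_x)_+$ is $\Delta(p)$. By Jensen's inequality,
$$K\sum_xw_xp_x^2=\frac1K\sum_x\xi_x\min\{\xi_x,2\}\ge1+\Delta(p)^2.$$

**The upper bound for uniform $p$.** Here $w\equiv1$, so (3) gives $\mathrm E|S(A)\cap S(B)|\le(1+10a)\tau$.

The quantity $D(A)$ counts the pairs $i<i'$ that are successive occurrences of a symbol in $A$. Either $i'=i+1$, or at some dyadic scale $g$ we have $i\in I_k$ and $i'\in I_{k+d}$ with $d\in\{2,3\}$. For given $g,k,d$, each symbol yields at most one such pair. By Lemma 1,
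$$\mathrm P(X_i=X_{i+1})\le\frac1K+10a,\qquad \mathrm E|S(I_k)\cap S(I_{k+d})|\le\frac{g^2}K+10ag^{1-\gamma}.$$
Summing gives $\mathrm ED(A)\le CN(N/K+a)$. The same holds for $B$, and Theorem 1 follows. ∎

### A.2 Proof of Theorem 2

Let $N$ be the least power of two with $N\ge K^\kappa$. With $C$ as in Theorem 1, choose $a\le1$ and $y\ge1$ so that $Ca$ and $Cy^{-\gamma/(1+\gamma)}$ are at most $\varepsilon^2/8$. Since $\kappa<1$, we also have $CN/K\le\varepsilon^2/8$ for large $K$.

Choose an integer $L$ with $a_0L^{-\gamma}\le a$. The subsequence $X_L,X_{2L},\dots$ and all its shifts satisfy the hypothesis of Theorem 1. Divide its first $4NR$ terms into $R$ stretches of length $4N$, compute $Y$ on each stretch, and let $\bar Y$ be the average. Then

- $\mathrm E\bar Y\le1+\varepsilon^2/4$ if $p$ is uniform;
- $\mathrm E\bar Y\ge1+3\varepsilon^2/4$ if $\Delta(p)\ge\varepsilon$;
- $\mathrm E\bar Y\ge3/4$ for every $p$.

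The $R$ statistics lie in $[0,y+4]$ and use stretches of data that are at least $N$ steps apart. By Lemma 1,
$$\operatorname{Var}\bar Y\le(y+4)^2\big(R^{-1}+10N^{-\gamma}\big).$$
For a sufficiently large constant $R$ and all large $K$, Chebyshev's inequality gives $\mathrm P(|\bar Y-\mathrm E\bar Y|\ge\varepsilon^2/4)\le\delta$.

Rejecting when $\bar Y>1+\varepsilon^2/2$ proves part 1. Part 2 follows because $\bar Y=0$ when no symbol repeats. At most $8LRK^\kappa$ observations are used. ∎

### A.3 Proof of Theorem 3

If $\gamma\ge\varphi$, an i.i.d. uniform sequence works, since its first $n$ terms contain a repeat with probability at most $n^2/(2K)$. Assume from now on that $\gamma<\varphi$.

We first construct a stationary sequence of sets $\omega_t\subset[K]$ of *active* symbols and bound its mixing coefficients. We then extract one symbol per time step.

**Step 1: parameters.** The constants $\lambda\ge16$ and $\delta_0\le1$ will be chosen in Step 7, depending only on $(\gamma,a_0)$. We take $K$ large in terms of them, and the constants $C$ do not depend on them. Set
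$$q=\frac\lambda K,\quad N=\Big\lfloor\Big(\frac{\delta_0K}\lambda\Big)^{\kappa}\Big\rfloor,\quad \ell=N^{\frac{\gamma+1}{2\gamma+1}},\quad M=\frac N\ell,\quad \eta=M^{-2},\quad \theta=Nq,\quad \chi=\frac{\gamma^2}{4(2\gamma+1)}.$$
Direct substitution gives
$$\tfrac12\delta_0\ell^{-\gamma}\le\theta\le\delta_0\ell^{-\gamma},\qquad \theta^2M\le\delta_0^2N^{-\gamma},\qquad \frac{q\ell}\eta=\theta M\le N^{-4\chi}. \tag{6}$$

**Step 2: the environment.** Independently for each $j\in\mathbb Z$, place a *cut at $j$*, meaning between $j$ and $j+1$, with probability $1/\ell$. The cuts divide $\mathbb Z$ into *blocks*. Given the cuts, *link* each pair of distinct blocks independently with probability $\eta$.

The *environment on an interval* consists of the cuts between its points and the links among the blocks that meet it. Two disjoint intervals meet at most one common block, so they share no link variable. Hence environments on disjoint intervals are independent.

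Define
$$r_0(s,t)=\frac q\eta\,\mathbf 1\{0<t-s\le N,\text{ and }s,t\text{ lie in distinct linked blocks}\},$$
$$r(s,t)=r_0(s,t)\,\mathbf 1\Big\{\sum_{s<u\le t}r_0(s,u)\le\tfrac12,\ \sum_{s\le u<t}r_0(u,t)\le\tfrac12\Big\}.$$
The value $r(s,t)$ depends only on the environment on $[s,t]$. Write
$$\mathrm{out}_W(s)=\sum_{t\in W}r(s,t),\qquad \mathrm{in}_W(t)=\sum_{s\in W}r(s,t),$$
and omit the subscript when $W=\mathbb Z$. All these sums are at most $1/2$.

**Step 3: the active times of one symbol.** Fix the environment. For an interval $W$ with at most $N+1$ points, define a law on the subsets of $W$ by
$$P_W(\{s_1<\dots<s_k\})=q\,(1-\mathrm{in}_W(s_1))\prod_{i<k}r(s_i,s_{i+1})\,(1-\mathrm{out}_W(s_k)), \tag{7}$$
$$P_W(\emptyset)=1-q\sum_{s\in W}(1-\mathrm{in}_W(s))\ge1-q|W|\ge\tfrac12.$$
This is a probability distribution: choose the first point, and then follow the substochastic kernel $r$ inside $W$ until it stops.

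These laws are consistent under restriction to subintervals. Indeed, let $W'=W\setminus\{e\}$. If $e$ is the right endpoint, consistency is the identity $1-\mathrm{out}_W(s)+r(s,e)=1-\mathrm{out}_{W'}(s)$. If $e$ is the left endpoint, it is $1-\mathrm{in}_W(t)+r(e,t)=1-\mathrm{in}_{W'}(t)$.

By Kolmogorov's theorem, there is a unique $N$-step Markov random subset of $\mathbb Z$ with these marginals. By (7), its transition probabilities depend only on the most recent point. If that point is $s\in[t-N,t)$, then $t$ is included with probability $r(s,t)/(1-\sum_{s<u<t}r(s,u))$. If $[t-N,t)$ contains no point, then $t$ is included with probability
$$h(t)=\frac{q\,(1-\mathrm{in}(t))}{P_{[t-N,t)}(\emptyset)}\le2q.$$
The law of this random set on any interval depends only on the environment on that interval.

Given the environment, draw $K$ independent copies of the set, one for each symbol. Let $\omega_t$ be the set of symbols whose copy contains $t$. Unconditionally, $(\omega_t)$ is stationary.

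**Step 4: covariance across a split.** Let $W_-=(-N,0]$, $W_+=(0,N]$ and $W_0=W_-\cup W_+$. Fix the environment and consider one symbol.

Its last active time in $W_-$ is $s$ with probability $\pi(s)=q(1-\mathrm{out}_{W_-}(s))$. Its first active time in $W_+$ is $t$ with probability $\nu(t)=q(1-\mathrm{in}_{W_+}(t))$. The probability of both events is
$$\Pi(s,t)=\begin{cases}q\,r(s,t),&t-s\le N,\\[2pt] q\,(1-\mathrm{out}(s))\,h(t)\prod_{s+N<u<t}(1-h(u)),&t-s>N.\end{cases}$$
The product lies in $[1-2\theta,1]$, and the denominator of $h(t)$ lies in $[1-\theta,1]$. Consequently, the matrix $R(s,t)=(\Pi(s,t)-\pi(s)\nu(t))/q$ on $W_-\times W_+$ satisfies
$$R(s,t)=(r(s,t)-q)\,\mathbf 1\{t-s\le N\}+Q_3(s,t),\qquad |Q_3(s,t)|\le Cq\big(\theta+\mathrm{out}(s)+\mathrm{in}(t)\big). \tag{8}$$

Let $\Gamma$ be the operator between the mean-zero subspaces of $L^2(P_{W_+})$ and $L^2(P_{W_-})$ defined by $\operatorname{Cov}(f,g)=\langle f,\Gamma g\rangle$. Then $\|\Gamma\|_{\rm op}\le1$. Define
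$$(\Phi_-f)(s)=\sqrt q\,\big(\mathrm E[f\mid\text{last active time}=s]-f(\emptyset)\big),$$
and define $\Phi_+$ likewise from the first active time in $W_+$.

Given the last time $s$ and the first time $t$, the two halves are independent, with laws that depend only on $s$ and on $t$, respectively. Replacing $f$ and $g$ by $f-f(\emptyset)$ and $g-g(\emptyset)$ in the covariance therefore shows that
$$\Gamma=\Phi_-^*R\,\Phi_+,\qquad \|\Phi_\pm\|_{\rm op}^2\le6. \tag{9}$$
The norm bound holds because $\pi(s)\ge q/2$ and $P_{W_-}(\emptyset)\ge1/2$. For centered $f$, these give
$$\|\Phi_-f\|^2\le2\,\mathrm E(f-f(\emptyset))^2=2\,\mathrm Ef^2+2f(\emptyset)^2\le6\,\mathrm Ef^2,$$
and the same argument applies to $\Phi_+$.

**Step 5: averaging over the links.** Call a pair of blocks *crossing* if one is contained in $(-\infty,0]$ and the other in $[1,\infty)$. Let $\mathrm E_\times$ and $\mathrm P_\times$ average over the link variables of the crossing pairs, with the rest of the environment fixed. These variables affect neither the law of $(\omega_t)_{t\le0}$ nor that of $(\omega_t)_{t\ge1}$. In particular, they do not affect $\Phi_\pm$.

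Let $F\in\sigma(\omega_t:t\le0)$ and $F'\in\sigma(\omega_t:t\ge1)$. Given the environment, let $f$ and $g$ be the centered conditional probabilities of $F$ and $F'$ given the activity in $W_-$ and in $W_+$, respectively. These functions do not depend on the crossing links. Let $f_S$ and $g_S$, for $S\subset[K]$, be their Hoeffding components with respect to the $K$ independent symbols. The Markov property gives
$$\operatorname{Cov}(\mathbf 1_F,\mathbf 1_{F'}\mid\text{environment})=\sum_{S\ne\emptyset}\langle f_S,\Gamma^{\otimes|S|}g_S\rangle.$$
By the Cauchy–Schwarz inequality,
$$\big|\mathrm E_\times\operatorname{Cov}(\mathbf 1_F,\mathbf 1_{F'}\mid\text{environment})\big|\le\rho:=\sup_{k\ge1}\big\|\mathrm E_\times\Gamma^{\otimes k}\big\|_{\rm op}. \tag{10}$$

**Lemma 4.** *Let $\bar\rho=\mathrm E[\rho\mid\text{cuts}]$. For large $K$,*
$$\mathrm E\bar\rho^2\le C\theta^2,\qquad \mathrm E[\bar\rho^2\mid\text{cut at }0]\le C(\theta^2M)^2,\qquad \mathrm E\|\Gamma\|_{\rm op}\le N^{-\chi}.$$

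*Proof.* Let $G$ be the event that every block has at most $\ell N^\chi$ points in $W_0$, and that there are at most $N^\chi$ links among the blocks meeting $W_0$. The number $n_0$ of these blocks is distributed as $1+\mathrm{Bin}(2N-1,1/\ell)$. When $n_0\le MN^{\chi/3}$, the number of links is conditionally binomial with mean at most $N^{2\chi/3}$. Geometric and binomial tail bounds thus show that $\mathrm P(G^c)$ decays faster than any power of $N$.

On $W_-\times W_+$, write
$$(r_0(s,t)-q)\,\mathbf 1\{t-s\le N\}=Q_1(s,t)+Q_2(s,t),$$
where $Q_1$ keeps the entries that belong to crossing pairs. Thus $Q_2=0$ if there is a cut at $0$. Otherwise, $Q_2$ is supported on the rows and columns of the block that contains $0$ and $1$.

On $G$, (6) shows that the row sums, column sums and norm of $r_0$ restricted to $W_0$ are at most $N^{-2\chi}$. Hence $r=r_0$ on $W_0$. Since $\|Q_3\|\le C\theta$ always, (8) and (9) give
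$$R=Q_1+Q_2+Q_3,\qquad \|Q_1\|+\|Q_2\|+\|Q_3\|+\|\Gamma\|\le CN^{-2\chi}\le1\qquad\text{on }G. \tag{11}$$
This proves the third claim.

Let $L_s$ be the length of the block containing $s$, and put $\zeta=(q^2/\eta)\sum_{s\in W_0}L_s$. We bound the terms of $\rho$ in two cases.

*The case $k=1$.* We have $\mathrm E_\times Q_1=0$, and $\|Q_1\|\le Nq/\eta\le N$ always. By (9) and (11),
$$\|\mathrm E_\times\Gamma\|_{\rm op}\le C\big(\|Q_2\|+\mathrm E_\times\|Q_3\|+N\,\mathrm P_\times(G^c)\big).$$

*The case $k\ge2$.* The event $G^c$ contributes at most $\mathrm P_\times(G^c)$. Let $(\Gamma',G')$ be obtained by resampling the crossing links. By (11), $|\langle\Gamma,\Gamma'\rangle|\le1$ on $G\cap G'$, so
$$\big\|\mathrm E_\times[\Gamma^{\otimes k}\mathbf 1_G]\big\|^2=\mathrm E_\times\big[\langle\Gamma,\Gamma'\rangle^k\mathbf 1_{G\cap G'}\big]\le\big\|\mathrm E_\times[\Gamma^{\otimes2}\mathbf 1_G]\big\|^2\le C\big\|\mathrm E_\times[R^{\otimes2}\mathbf 1_G]\big\|^2.$$
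Regard matrices on $W_-\times W_+$ as vectors. Then $\mathrm E_\times[R^{\otimes2}\mathbf 1_G]$ is a second-moment matrix. In the positive semidefinite order, it is at most
$$2\,\mathrm E_\times Q_1^{\otimes2}+2\,\mathrm E_\times[(Q_2+Q_3)^{\otimes2}\mathbf 1_G].$$
By (11), the second term has norm at most $2\|Q_2\|+2\,\mathrm E_\times\|Q_3\|$.

For the first term, $Q_1$ is a sum over crossing pairs $(I,J)$ of zero–one matrices with disjoint supports. Their coefficients are independent and centered, with variance at most $q^2/\eta$. So $\mathrm E_\times Q_1^{\otimes2}$ has at most one nonzero eigenvalue for each pair, of size at most $(q^2/\eta)|I\cap W_-||J\cap W_+|$. Therefore
$$\big\|\mathrm E_\times Q_1^{\otimes2}\big\|\le\frac{q^2}\eta\Big(\sum_I|I\cap W_-|^2\Big)^{1/2}\Big(\sum_J|J\cap W_+|^2\Big)^{1/2}\le\zeta.$$
The Hilbert–Schmidt norm is monotone on positive semidefinite matrices, so the two cases together give
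$$\rho\le C\big(\zeta+\|Q_2\|+\mathrm E_\times\|Q_3\|+N\,\mathrm P_\times(G^c)\big). \tag{12}$$

We now average over all links. For $s\in W_-$, the mean of $r_0(s,t)r_0(s,t')$ given the cuts is at most $q^2/\eta$ if $t$ and $t'$ share a block, and at most $q^2$ otherwise. Hence $\mathrm E[\mathrm{out}(s)^2\mid\text{cuts}]\le\theta^2+\zeta$. The same holds for $\mathrm{in}(t)$ with $t\in W_+$. By (8),
$$\mathrm E[\|Q_3\|\mid\text{cuts}]\le C\theta\sqrt{\theta^2+\zeta}\le C(\theta^2+\zeta).$$
For $Q_2$, treat the constant part and each link separately. This gives
$$\mathrm E[\|Q_2\|\mid\text{cuts}]\le q\sqrt{NL_0}+q\sum_J\sqrt{L_0\,|J\cap W_0|}\le Cq\sqrt{NL_0n_0}.$$
Substituting into (12),
$$\bar\rho\le C\Big(\theta^2+\zeta+N\,\mathrm P(G^c\mid\text{cuts})+q\sqrt{NL_0n_0}\ \mathbf 1\{\text{no cut at }0\}\Big).$$

Finally, $\mathrm EL_s^2\le C\ell^2$ and $\mathrm En_0^2\le CM^2$. The Minkowski and Cauchy–Schwarz inequalities give
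$$\mathrm E\zeta^2\le C(\theta^2M)^2,\qquad q^2N\,\mathrm E[L_0n_0]\le C\theta^2.$$
Forcing a cut at $0$ can only decrease $\zeta$, and it increases $\mathrm P(G^c)$ by a factor of at most $\ell$. Since $\theta^2\le\theta^2M\le\theta$, the first two claims follow. ∎

**Step 6: mixing of the active sets.** Let $F\in\sigma(\omega_t:t\le0)$ and $F'\in\sigma(\omega_t:t\ge m)$. Their conditional probabilities given the environment are independent random variables, because they depend on the environments on disjoint intervals. So $\operatorname{Cov}(\mathbf 1_F,\mathbf 1_{F'})$ equals the mean of the conditional covariance.

Condition on the cuts. Apply (10) with the split moved to the first cut $j\in\{0,\dots,m-1\}$, or with the split at $0$ if there is no such cut. Write $\bar\rho_j$ for the shifted version of $\bar\rho$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$\mathrm E[\bar\rho_j\mathbf 1\{\text{the first cut is at }j\}]\le C\theta^2M\,\ell^{-1}(1-1/\ell)^{j/2},$$
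$$\mathrm E[\bar\rho_0\mathbf 1\{\text{no cut at }0,\dots,m-1\}]\le C\theta\,(1-1/\ell)^{m/2}.$$
Summing over $j$, we find that the mixing coefficients of $(\omega_t)$ satisfy
$$\alpha_\omega(m)\le C\big(\theta^2M+\theta e^{-m/(2\ell)}\big). \tag{13}$$

Long lags need a second bound. Given the environment, the activity in successive windows $(iN,(i+1)N]$ is a Markov chain. Let $\Gamma_{iN}$ be the one-symbol operator across the split at $iN$. The operator for all $K$ symbols is a direct sum of tensor powers of $\Gamma_{iN}$, so it has the same operator norm. The conditional covariance of $\mathbf 1_F$ and $\mathbf 1_{F'}$ is therefore at most $\prod_{0\le i<m/N}\|\Gamma_{iN}\|_{\rm op}$ in absolute value. The factors with even $i$ depend on the environments on disjoint intervals, and there are at least $m/(2N)$ of them. By Lemma 4,
$$\alpha_\omega(m)\le N^{-\chi m/(2N)}. \tag{14}$$

For $m\le(4\gamma/\chi)N$, (6) and (13) give $\alpha_\omega(m)\le C\delta_0m^{-\gamma}$. For $x=m/N>4\gamma/\chi$, (14) gives $m^\gamma\alpha_\omega(m)\le x^\gamma N^{-\chi x/4}$, which tends to zero uniformly in $x$. Hence, for large $K$,
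$$\alpha_\omega(m)\le C\delta_0m^{-\gamma}\qquad\text{for all }m\ge1. \tag{15}$$

**Step 7: one symbol per time step.** Informally, at each time we push the active symbols onto a stack and pop one symbol. Formally, order each $\omega_t$ by an independent uniform permutation of $[K]$. Let $s(t)$ be the largest $s\in(t-N,t]$ such that
$$\sum_{u=s}^t|\omega_u|\ge t-s+1.$$
If there is no such $s$, let $X_t$ be an independent uniform symbol. Otherwise, let $X_t$ be the element of $\omega_{s(t)}$ in position
$$k(t)=t-s(t)+1-\sum_{u=s(t)+1}^t|\omega_u|.$$
The definition of $s(t)$ gives $1\le k(t)\le|\omega_{s(t)}|$. If $t<t'$ and $s(t)=s(t')$, then maximality of $s(t')$ gives
$$k(t')-k(t)=t'-t-\sum_{u=t+1}^{t'}|\omega_u|>0.$$
So no activation is used twice. The sequence $(X_t)$ is stationary, and its law is invariant under permutations of $[K]$. In particular, its marginal is uniform.

Consider an interval of length $j\le N$. Given the environment, the number of symbols active in it is binomial, with mean at least $Kqj/2=\lambda j/2$. By Chernoff's bound,
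$$\mathrm P(\text{the interval contains fewer than }j\text{ activations})\le e^{-\lambda j/16}. \tag{16}$$

Let $m'=\lceil m/2\rceil$. For $t\ge m$, define $X_t'$ by the same rule as $X_t$, but searching only over $s\ge m'$. The variables $X_t'$ depend only on times at least $m'$, while $(X_t)_{t\le0}$ depends only on times at most $0$. If $X_t'\ne X_t$, then $[m',t]$ has length at most $N$ and contains fewer activations than its length. By (16), this happens for some $t\ge m$ with probability at most $2e^{-\lambda m/32}$. Therefore
$$\alpha_X(m)\le\alpha_\omega(\lceil m/2\rceil)+2e^{-\lambda m/32}.$$
In view of (15), choosing $\delta_0$ small and $\lambda$ large gives (1).

**Step 8: no repeats.** Let $n=\lfloor\delta N/4\rfloor$ and $W=(-n,n]$. The expected number of links among the blocks meeting $W$ is at most
$$\eta\Big(\frac{2n^2}{\ell^2}+\frac{2n}\ell\Big)\le\frac{\delta^2}8+\frac\delta{2M}\le\frac\delta2.$$
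If there is no such link, then $r$ vanishes on $W$, and by (7) each symbol is active at most once in $W$.

By (16), with probability at least $1-ne^{-\lambda n/16}\ge1-\delta/2$, all of $s(1),\dots,s(n)$ exist and lie in $W$. On the intersection of these two events, $X_1,\dots,X_n$ are distinct. Since $n\ge cK^\kappa$ for large $K$, the theorem follows. ∎

### A.4 Proof of Theorem 4

The upper bound is Theorem 2.

For the lower bound, let $K'=\lfloor(1-\varepsilon)K\rfloor$ and apply Theorem 3 with $\delta=1/10$ to both $K$ and $K'$. The null is the sequence on $[K]$. Each injection $[K']\to[K]$ turns the sequence on $[K']$ into a stationary member of $\mathcal M_K$ with $\Delta(p)=1-K'/K\ge\varepsilon$. Consider the mixture of these alternatives over a uniformly random injection.

Let $n\le c(K')^\kappa$. Under both the null and the mixture, the law of $(X_1,\dots,X_n)$ is invariant under permutations of $[K]$, and the terms are distinct with probability at least $9/10$. Each law is therefore within $1/10$ in total variation of the uniform law on $n$-tuples of distinct symbols. So the two error probabilities of any test sum to at least $4/5$, and they cannot both be at most $1/3$. ∎

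### A.5 Proof of Corollary 5

For part 1, Goldreich [10] constructs, for each $p_0$, a randomized map $[K]\to[6K]$ with two properties. It sends $p_0$ to the uniform distribution. It sends every distribution at distance at least $\varepsilon$ from $p_0$ to one at distance at least $\varepsilon/3$ from uniform. Applying the map independently to each observation preserves (1), so Theorem 2 gives the upper bound. Theorem 4 gives the lower bound.

For part 2, divide $[0,1]^d$ into $K=k^d$ congruent cubes. The sequence of cube labels satisfies (1). Take $k=\lfloor(n/C_1)^{1/(\kappa d)}\rfloor$. By Theorem 2, with probability at least $1-\delta$ two observations share a cube, and their distance is at most $\sqrt d/k$.

Conversely, take $k=\lceil(n/c)^{1/(\kappa d)}\rceil$ and generate the cube labels by Theorem 3. Place each observation independently and uniformly in the concentric cube of half the side length. The resulting sequence is stationary, satisfies (1), and has marginal density at most $2^d$. With probability at least $1-\delta$, its first $n$ labels are distinct, and then all pairwise distances among these points are at least $1/(2k)$. ∎
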